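# The Exact Tracking Limit of a Multi-Robot Network with Binary Sensors under Local Exchange of Observations

Claude

*Autonomous unpublished manuscript*

**Abstract—** Robots with binary disc sensors are repositioned freely at each step, share a random seed, and relay observations one hop per step over a fixed connected graph. We show that the best distributed filter is governed by one graph invariant. It is the number $\rho>1$ for which the matrix $[\rho^{-\max(d(i,j)-1,0)}]$ has largest eigenvalue $\rho-1$, where $d$ is hop distance. Let a target follow a known smooth area-preserving flow in a bounded planar region, subject to small disturbances. With error-free sensors, it can be tracked to the order of the disturbances if the flow's maximal stretching factor per step is below $\rho$. It cannot be tracked in this sense if the factor is above $\rho$. The first statement survives sufficiently small sensor noise, and the second holds for every noise level and message size. For arbitrary noise, the tracking limit and the best convergence exponent for a static target lie within $\log(8/s)$ of $\log\rho$ on every graph. Here $s$ is the squared Hellinger distance between the sensor's two output laws.

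## I. INTRODUCTION

Networks of robots with binary detectors are used for target search and environmental monitoring. The local-exchange-of-observation (LEO) strategy [1], [2] relays each observation along shortest paths, and each robot runs its own distributed Bayesian filter (DBF). In [1] this filter is shown to be consistent for a static target with finitely many possible positions. That work does not determine how fast a network can localize a target, or which moving targets it can follow.

When observations are collected passively, hop delays only postpone their use. For example, Carpentiero et al. [3] study decentralized decisions under this information constraint. Mobile sensors face a further difficulty, since each robot must choose where to look before it learns what distant robots have seen.

Several works treat such active sensing. For example, Tsiligkaridis et al. [4], [5] combine probabilistic bisection with averaging of beliefs. Their guaranteed exponent is at most a weighted average of the individual sensor capacities, hence at most one bit per step on any network. For a single searcher, binary search with a constant delay was solved by Ambainis et al. [6] and by Cicalese and Vaccaro [7].

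For moving targets, data-rate theorems [8], [9] give sharp limits when an encoder may compute any function of the state. A fixed delay does not change those limits. Khan and Jadbabaie [10] study a network tracking capacity within a class of linear estimators.

This paper optimizes over all motion rules, estimators and one-hop-per-step protocols, for freely repositioned disc sensors on a fixed graph. There are three results.

(1) With exact answers, binary search whose questions are partially ordered in time distinguishes exactly as many positions as the order has chains (Theorem 1). Under LEO this number grows like $\rho^T$.

(2) For area-non-increasing planar dynamics and error-free sensors, $\log\rho$ is the exact threshold on the stretching rate for tracking to the order of the disturbances. The threshold is continuous at zero sensor noise (Theorem 3).

(3) At any noise level, $\log\rho$ gives the tracking threshold and the static convergence exponent up to an additive constant that does not depend on the network (Theorems 2 and 3).

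All the algorithms run on LEO. Thus exchanging posteriors, or any larger messages, cannot raise the exact threshold in (2).

## II. PROBLEM FORMULATION

There are $N$ robots. The target stays in a nonempty compact set $S\subset\mathbb R^2$ that is the closure of its interior. Logarithms are natural.

### A. Probabilistic Model of Binary Sensor

An *event* $v=(i,k)$ is the observation of robot $i$ at step $k\ge1$. The robot chooses a position $y_v\in\mathbb R^2$ and observes

$$z_v\sim\mathrm{Bernoulli}(p_{b_v}),\qquad b_v=\mathbf 1\{|x_k-y_v|\le R\},\tag{1}$$

where $x_k$ is the target position and $p_0<p_1$. The noise is independent across events. Put

$$s=1-\sqrt{p_0p_1}-\sqrt{(1-p_0)(1-p_1)}\in(0,1].$$

Then $p_0+(1-p_1)\le1-s$, so $p_1-p_0\ge s$. The sensor is *ideal* if $s=1$, which means $z_v=b_v$.

### B. Graphical Model of Communication Topology

The graph $G$ is undirected and connected, with distance $d$ and diameter $D$. Its adjacency matrix $A$ has largest eigenvalue $\lambda$. Events are partially ordered by

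$$(j,t)\prec(i,k)\iff k-t\ge\max(1,d(i,j)).$$

Write $I_v=\{u:u\prec v\}$. A *strategy* chooses $y_v$ as a measurable function of $(z_u)_{u\in I_v}$ and a shared random seed. Its estimate $\hat x_{i,k}$ may also use $z_{i,k}$.

Remark (1): Every protocol whose messages travel one edge per step is a strategy in this sense. Conversely, LEO implements every strategy. It delivers $z_{j,t}$ to robot $i$ at time $t+d(i,j)$ [1, Proposition 1]. By transitivity of $\prec$, robot $i$ can then also recompute $y_{j,t}$.

Let $\chi(I)$ count the chains, that is, the totally ordered subsets, of a finite set $I$ of events, including the empty chain. Let $\chi_T$ be this count for all events up to time $T$.

**Proposition 1:** There is a unique $\rho=\rho(G)>1$ such that

$$\lambda_{\max}\Big(\big[\rho^{-\max(d(i,j)-1,0)}\big]_{i,j}\Big)=\rho-1.\tag{2}$$

It satisfies $2+\lambda\le\rho\le2(1+\lambda)$. The ratio $\chi_T/\rho^T$ lies between two positive constants depending only on $G$.

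Proof: The left side of (2) is continuous, nonincreasing in $\rho$, and lies in $[1+\lambda,N]$. This gives existence, uniqueness and the lower bound.

Let $A_\tau=[\mathbf 1\{d(i,j)\le\tau\}]$. Equation (2) says that $\sum_{\tau\ge1}\rho^{-\tau}A_\tau$ has Perron eigenvalue 1. Let $\pi>0$ be its eigenvector. Since $A_\tau\le(I+A)^\tau$ entrywise, we have $1\le\sum_{\tau\ge1}((1+\lambda)/\rho)^\tau$, which gives the upper bound.

Let the $i$-th entry of $n_k$ count the chains with top $(i,k)$. Then

$$n_k=\mathbf 1+\sum_{\tau=1}^{k-1}A_\tau n_{k-\tau}.$$

The vectors $\rho^k\pi$ satisfy the same recursion with $\mathbf 1$ replaced by $\sum_{\tau\ge k}\rho^{k-\tau}A_\tau\pi$. The entries of this vector are bounded above and away from zero, uniformly in $k$. By induction, $n_k$ is within constant factors of $\rho^k\pi$. Sum over $k\le T$. (End of proof)

### C. Target Model and Distributed Bayesian Filter

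*Static target.* The *convergence exponent* $\Gamma$ is the supremum of the real $\gamma$ for which some strategy has the following property. For almost every $x\in S$, almost surely, $|\hat x_{i,k}-x|\le e^{-\gamma k}$ for all $i$ and all large $k$.

*Moving target.* Let

$$x_{k+1}=f(x_k)+w_k,\qquad |w_k|\le\delta,$$

where $f$ is a known $C^1$ diffeomorphism of the plane with $f(S)\subset S$. Its maximal stretching rate is

$$\Lambda=\lim_{T\to\infty}\frac1T\log\max_{x\in S}\|Df^T(x)\|,$$

which exists by submultiplicativity.

The network *tracks* $f$ if there are $\beta\in(0,1]$ and $C<\infty$ with the following property. For all small $\delta>0$ and all $a\in S$, some strategy achieves

$$\mathbb E|\hat x_{i,k}-x_k|^\beta\le C\delta^\beta\quad\text{for all }i,k,\tag{3}$$

along every trajectory in $S$ with $|x_0-a|\le\delta$. This is a stochastic version of the regular observability of [9].

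Remark (2): Suppose the trajectory has a prior law, independent of the seed and the sensor noise. A robot's individual PDF in the DBF is the conditional law of $x_k$ given its data. A sample from this PDF is as close to $\hat x_{i,k}$, in distribution, as $x_k$ is. Such a sample is also an admissible estimate. So the accuracy guarantees below, up to a factor 2, and the impossibility results both apply to the PDFs.

## III. ACTIVE DISTRIBUTED FILTERING VIA LOCAL EXCHANGE OF OBSERVATION

We first treat an auxiliary problem. The unknown $\xi$ is uniform on $[0,1]^2$. Each event may ask "$\xi_l\ge\theta$?", with $l\in\{1,2\}$ and $\theta\in[0,1]$, and the truth value replaces $b_v$ in (1).

An $(L,m_1,m_2,\varepsilon)$-*refinement* is an $L$-step strategy for this problem, with an estimate $\hat\xi\in[0,1]^2$ that every robot can compute before acting at step $L+1$, such that

$$\mathbb P\big(|\hat\xi_l-\xi_l|\le1/m_l\text{ for }l=1,2\big)\ge1-\varepsilon.$$

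### A. Algorithm for Ideal Sensors

Let $P$ be any finite partial order, and let $x\in[0,1]$ be unknown. List $P$ in an order compatible with $\prec$. Identify each chain $\kappa$ with its indicator string, and order the chains lexicographically. Give them ranks $0,\dots,\chi(P)-1$, and set $\theta(\kappa)=\mathrm{rank}(\kappa)/\chi(P)$.

**Algorithm 1.** The empty chain is *confirmed* from the start. Each event $v$ proceeds as follows.

(1) Take the greatest chain $\kappa$ that is empty or was confirmed by an event in $I_v$.

(2) Ask "$x\ge\theta(\kappa\cup\{v\})$?". If the answer is yes, confirm $\kappa\cup\{v\}$.

A chain confirmed by $u$ has top $u$, so $\kappa\cup\{v\}$ is indeed a chain.

**Theorem 1 (binary search on a partial order):** Suppose each $v\in P$ asks whether $x$ lies in a half-line determined by the answers on $I_v$, and all answers are exact. Then at most $\chi(P)$ answer patterns occur. Algorithm 1 locates every $x$ in an interval of length $1/\chi(P)$. Hence the least worst-case error is exactly $1/(2\chi(P))$.

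Proof: Let $I$ be downward closed. The points giving a fixed answer pattern on $I$ form an interval, since the pattern determines all the questions in $I$. Let $F(I)$ count these intervals.

Take $v$ maximal in $I$. It has at most $F(I_v)$ possible questions, and each splits at most one of the disjoint intervals of $I\setminus\{v\}$. Thus

$$F(I)\le F(I\setminus\{v\})+F(I_v).$$

The count $\chi$ satisfies this relation with equality, and $F(\emptyset)=\chi(\emptyset)=1$. So $F\le\chi$.

For the algorithm, let $\kappa^*$ be the greatest chain in $I$ with $\theta(\kappa^*)\le x$. We show by induction on $|I|$ that it is the greatest chain confirmed within $I$. Every chain confirmed within $I$ lies in $I$ and has $\theta\le x$, so it suffices to show that $\kappa^*$ is confirmed.

Suppose $\kappa^*$ is nonempty with top $v$, and put $\kappa=\kappa^*\setminus\{v\}$. Then $\theta(\kappa)\le x$. A chain $\kappa'\subset I_v$ greater than $\kappa$ first differs from it at a position before $v$. It is therefore also greater than $\kappa^*$, so $\theta(\kappa')>x$. By the induction hypothesis for $I_v$, event $v$ selects $\kappa$ and confirms $\kappa^*$.

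Taking $I=P$ gives $0\le x-\theta(\kappa^*)\le1/\chi(P)$. (End of proof)

For $n$ questions, a total order gives $2^n$ and an antichain gives $n+1$. A constant delay gives the Fibonacci-type numbers of [6], [7].

**Corollary 1:** For $L=T_1+T_2+D$ there is an $(L,\chi_{T_1},\chi_{T_2},NL(1-s))$-refinement.

Proof: Run Algorithm 1 for $T_1$ steps on $\xi_1$ and for $T_2$ steps on $\xi_2$. Wait $D$ steps and output the midpoints. Each answer is wrong with probability at most $1-s$. (End of proof)

### B. Algorithm for Noisy Sensors

The next rule combines averaging of beliefs [4], posterior sampling [11] and square-root likelihoods [12]. Let $\mathcal N_i$ consist of $i$ and its neighbors. Robot $i$ holds a density $q^l_{i,k}$ on $[0,1]$ for each coordinate $l$, starting from $q^l_{i,1}\equiv1$.

**Algorithm 2.** At step $k$:

(1) Each robot $j$ picks $l\in\{1,2\}$ uniformly, draws $\theta\sim q^l_{j,k}$, and asks "$\xi_l\ge\theta$?". The draws are independent across robots.

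(2) Each robot $i$ sets

$$q^l_{i,k+1}(y)\ \propto\ \Big(\sum_{j\in\mathcal N_i}q^l_{j,k}(y)\Big)\prod_j\sqrt{\mathbb P(z_{j,k}\mid\xi_l=y)},$$

where the product is over the $j\in\mathcal N_i$ that picked $l$, and each likelihood refers to the question that $j$ asked.

By Remark (1), the neighbors' densities can be recomputed from the LEO data.

**Proposition 2:** Let $\gamma_0<\log(s(1+\lambda)/4)$ and $\varepsilon>0$. There are $(L,e^{\gamma_0L},e^{\gamma_0L},\varepsilon)$-refinements with $L$ arbitrarily large.

Proof: We may assume $\gamma_0>0$. Fix $\xi\in(0,1)^2$ and $l$, write $x=\xi_l$, and drop the superscript. The thresholds drawn for this coordinate divide $[0,1)$ into half-open cells. Every density is constant on each cell, and is almost surely positive on the cell of $x$.

With $Q=\sum_{j\in\mathcal N_i}q_{j,k}$,

$$\frac{Q(x)}{q_{i,k+1}(x)}=\int_0^1Q(y)\prod_j\sqrt{\frac{\mathbb P(z_{j,k}\mid y)}{\mathbb P(z_{j,k}\mid x)}}\,dy .$$

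Given everything before step $k$, the factors are independent. Factor $j$ has mean $1-s$ if $j$ picks $l$ and its threshold separates $x$ from $y$. Otherwise it equals 1. Its overall mean is therefore $1-\frac s2|\int_x^yq_{j,k}|$. So the conditional mean of the integral is at most

$$\int_0^1Q(y)\exp\Big(-\frac s2\Big|\int_x^yQ\Big|\Big)dy\le\frac4s.\tag{4}$$

Let $\pi$ be the Perron vector of $I+A$, scaled to have largest entry 1. By Cauchy–Schwarz,

$$\frac1{Q(x)}\le\frac1{(1+\lambda)^2\pi_i^2}\sum_{j\in\mathcal N_i}\frac{\pi_j^2}{q_{j,k}(x)}.$$

Combining this with (4) gives, by induction,

$$\mathbb E\frac1{q_{i,T+1}(x)}\le\frac1{\pi_i}\Big(\frac4{s(1+\lambda)}\Big)^T.$$

After $T$ steps the cell of $x$ has length at most $1/q_{i,T+1}(x)$, for every $i$. Its mean length is thus at most $(4/(s(1+\lambda)))^T$.

Now wait $D$ steps, so that all thresholds are known. For each coordinate, robot 1 finds the correct cell among at most $NT+1$ by ordinary binary search. It repeats each question $\lceil\sqrt T\rceil$ times and decides by likelihood ratio, with error probability at most $(1-s)^{\sqrt T}$. After $D$ more steps everyone knows the result.

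The total length is $L=T+o(T)$. A union bound and Markov's inequality finish the proof. (End of proof)

### C. Algorithm for Disc Sensors in the Plane

We now use a refinement repeatedly, zooming in and out as in [13] and recovering from errors as in [14].

Let $M\ge2$ bound $\|Df\|$ on the convex hull of $S$. Given $\gamma>0$, an integer $n$ and a refinement of length $L$, put

$$\ell=n+L,\qquad K=65M^{2n},\qquad g=\frac{e^{\gamma L}}{17K},\qquad B=11KM^\ell .$$

Time is divided into blocks of $\ell$ steps. At the start of a block all robots know a center $c\in S$ and a positive radius $r\in[r_{\min},r_0]$. Here $r_{\min}=C_0\delta$, and $r_0>0$ and $C_0\ge1$ are chosen below.

Count time from the start of the block. All robots use the estimate $c_t=f^t(c)$. The errors $\Delta_t=|x_t-c_t|$ satisfy

$$\Delta_{t'}\le M^{t'-t}(\Delta_t+\delta)\qquad(t\le t').\tag{5}$$

**Algorithm 3.**

(1) *Verification step.* Let $r_1=2M^nr$. For $t=1,\dots,n$, robot 1 draws a uniform unit vector $\varphi_t$ and a fair sign $\zeta_t$, and observes from $c_t+(R-2\zeta_tr_1)\varphi_t$. The block is *accepted* if the average of $\zeta_t\,(z_{1,t}-\frac{p_0+p_1}2)$ is at least $(p_1-p_0)/4$. Otherwise it is *rejected*.

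(2) *Refinement step.* Let $J_t=Df^t(c_n)$. Let the columns of the orthogonal matrix $W$ be right singular vectors of $J_L$, for singular values $\sigma_1\ge\sigma_2$. Draw $U$ uniformly from $[\frac14,\frac34]^2$ and define

$$\Phi_t(\xi)=c_{n+t}+4Kr\,J_tW(\xi-U).$$

Run the refinement. To ask "$\xi_l\ge\theta$?" at time $n+t$, a robot places its disc inside the half-plane $\Phi_t(\{\xi_l\ge\theta\})$, tangent to its edge at the point nearest $c_{n+t}$.

(3) *Updating step.* After acceptance, let $c'$ be a point of $S$ nearest $\Phi_L(\hat\xi)$, and let $r'=\max(r/g,r_{\min})$. After rejection, let $c'=c_\ell$ and $r'=gB^2r$. If this exceeds $r_0$, *restart* instead: set $r'=r_0$ and draw $c'$ uniformly from a fixed finite $r_0$-net of $S$.

**Proposition 3:** Let $0<\gamma'<\gamma$ and $s_1>0$. There are $\varepsilon>0$ and $L_0$, depending only on $G,f,S,\gamma,\gamma',s_1$, with the following property. Suppose $s\ge s_1$, and for some $L\ge L_0$ there is an $(L,m_1,m_2,\varepsilon)$-refinement with

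$$\sigma_l(Df^L(c))\le e^{-\gamma L}m_l\qquad(c\in S,\ l=1,2).\tag{6}$$

Then:

(a) The network tracks $f$.

(b) If $\delta=0$, one strategy achieves $|\hat x_{i,k}-x_k|\le e^{-\gamma'k}$ for all $i$ and all large $k$, almost surely, for every unknown $x_0\in S$.

Proof: *Step (1): constants.* Fix $\gamma_1\in(\gamma',\gamma)$ and put $\alpha=e^{-\gamma_1}$. Choose $\varepsilon$ with $e^{-\gamma}+6\varepsilon e^{3\gamma}M^4<\alpha$. Then choose $n$ with $e^{-ns_1^2/128}\le\varepsilon$. For all large $L$, with $\beta=1/L$, we have $L\ge D$, $g>1$, $\gamma_1L>\gamma'\ell$ and

$$g^{-\beta}+6\varepsilon(g^3B^4)^\beta\le\alpha.\tag{7}$$

This defines $L_0$. With $L$ fixed, we take $r_0$ small and $C_0$ large. In particular $2r_1<R$.

*Step (2): verification.* Fix the trajectory and condition on earlier blocks. The $n$ terms being averaged are independent and bounded by 1 in absolute value.

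If $\Delta_0\le r$, then $\Delta_t\le r_1$ for $t\le n$. The target is in the disc exactly when $\zeta_t=1$, so each term has mean $(p_1-p_0)/2$.

If $\Delta_n>Kr$, then (5) gives $\Delta_t\ge32r_1$ for all $t\le n$. The sign $\zeta_t$ can affect membership in the disc only if $\big||x_t-c_t-R\varphi_t|-R\big|\le2r_1$. This confines the cosine of the angle between $\varphi_t$ and $x_t-c_t$ to an interval of length $4r_1/\Delta_t\le1/8$. That has probability at most $\arccos(7/8)/\pi<1/4$. So each term has mean at most $(p_1-p_0)/8$.

By Hoeffding's inequality, the block is accepted in the first case and rejected in the second, each with probability at least $1-\varepsilon$.

*Step (3): refinement.* Suppose $\Delta_n\le Kr$, and define $\xi$ by $\Phi_0(\xi)=x_n$. Then $\xi\in[0,1]^2$. Its density is at most 4, and its marginal densities are at most 2.

As $r\to0$ and $\delta/r\to0$, we have $x_{n+t}=\Phi_t(\xi)+o(r)$, uniformly in $c$ and $t\le L$. Within distance $O(r)$ of the tangency point, the disc and the half-plane differ only in a strip of width $O(r^2)$. The matrices $J_t^{-1}$ are bounded. So the sensor answers the intended question unless $|\xi_l-\theta|\le\eta$, where $\eta$ can be made arbitrarily small through $r_0$ and $C_0$.

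Given its own seed, the refinement has at most $NL2^{NL}$ possible thresholds. Take $4\eta NL2^{NL}\le\varepsilon$. With the same sensor noise, the real run and the auxiliary run then coincide except with probability $\varepsilon$. The auxiliary run fails with probability at most $4\varepsilon$.

On success, (6) gives $|x_\ell-\Phi_L(\hat\xi)|\le8Ke^{-\gamma L}r+o(r)$. Projecting onto $S$ at most doubles this distance. So after acceptance the new error $\Delta'=|x_\ell-c'|$ is at most $r/g$.

Write $\Delta=\Delta_0$. Call a block *good* if it is accepted with $\Delta'\le r/g$, or rejected with $\Delta>r$. Steps (2) and (3) show that every block is good with conditional probability at least $1-6\varepsilon$.

In any block without a restart, $|c'-c_\ell|\le9KM^Lr$. Hence $\Delta'\le B\max(\Delta,r)$.

*Step (4): potential.* Let

$$V=\begin{cases}r,&\Delta\le r,\\ g^2B^2\Delta^2/r,&\Delta>r.\end{cases}$$

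Then $V\ge\max(\Delta,r)^2/r\ge\max(\Delta,r)$. Consider a block without a restart, and let $V'$ be the new value.

- After a good acceptance, $V'=r'\le V/g+r_{\min}$.
- After a good rejection, both $r'$ and $g^2B^2\Delta'^2/r'$ are at most $V/g$.
- In every case $r/g\le r'\le gB^2r$, so $V'\le g^3B^4V$.

By (7),

$$\mathbb E[V'^\beta;\text{ no restart}\mid\text{past}]\le\alpha V^\beta+r_{\min}^\beta.\tag{8}$$

A restart requires $V>r_*:=r_0/(gB^2)$. Just after a restart, $V\le V_{\max}$ for a constant $V_{\max}$ independent of $\delta$.

*Step (5): restarts.* We claim that there is $p>0$ with the following property. For every integer $h\ge1$ and all $\delta\le\delta(h)$, a restart is followed by $h$ blocks without one with conditional probability at least $p$.

Indeed, with probability bounded below in terms of $j_0$, the new center is within $r_0$ of the target and the next $j_0$ blocks are good. These blocks are all accepted, and they leave $V=\max(r_0g^{-j_0},r_{\min})$. By (8) and Markov's inequality, the probability of a restart in $h$ further blocks is at most

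$$\frac{V^\beta+h\,r_{\min}^\beta}{(1-\alpha)\,r_*^\beta}.$$

This is at most $1/2$ if $j_0$ is large, independently of $h$, and $\delta$ is then small. The claim follows. For $\delta=0$ it holds with $h=\infty$.

For (b), begin with a restart. Almost surely there are finitely many restarts. By (8) and Borel–Cantelli, for every $\gamma_2<\gamma_1$, the value of $V$ at $j$ blocks after the last restart is eventually at most $e^{-\gamma_2Lj}$. Now use (5) and $\gamma_1L>\gamma'\ell$.

For (a), begin with $c=a$ and $r=r_{\min}$, so that $V_0=r_{\min}$. Let $\bar v=\sup_j\mathbb EV_j^\beta$, and let $\bar u$ be the supremum over $j$ of the probability of a restart in block $j$. Below, $C_1$ and $C_2$ do not depend on $h$ or $\delta$. By (8),

$$\bar v\le C_1(\delta^\beta+\bar u)<\infty.$$

Call a restart *fresh* if none occurred in the preceding $h$ blocks. Iterating (8) shows that a given block has a fresh restart with probability at most $C_2(\alpha^h\bar v+\delta^\beta)$.

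Every restart is linked to a fresh one, some $t\ge0$ blocks earlier, by restarts at most $h$ blocks apart. Given the fresh restart, this has probability at most $(1-p)^{\lceil t/h\rceil}$. Summing over $t$,

$$\bar u\le C_2\frac hp(\alpha^h\bar v+\delta^\beta).$$

Choose $h$ with $C_1C_2h\alpha^h/p\le1/2$. Then $\bar v=O(\delta^\beta)$ for small $\delta$, and (5) gives (3). (End of proof)

## IV. PROOF OF THE CONVERGENCE AND TRACKING LIMITS

Both impossibility proofs begin with the same reduction. Realize (1) as $z_v=\mathbf 1\{U_v\le p_{b_v}\}$ with independent uniform variables $U_v$. Once these variables and the seed are fixed, $y_v$ is a deterministic function of the exact bits $(b_u)_{u\in I_v}$. So it suffices to consider deterministic strategies with ideal sensors.

### A. Proof for a Static Target

**Theorem 2 (convergence exponent):** For every connected graph and every sensor (1),

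$$\log\rho-\log\frac8s\ \le\ \Gamma\ \le\ \log\rho.$$

Proof: Trivially $\Gamma\ge0$. Propositions 2 and 3(b), with $f$ the identity, give $\Gamma\ge\log(s(1+\lambda)/4)$. The lower bound follows from $1+\lambda\ge\rho/2$.

For the upper bound, Theorem 1 does not apply directly, since a disc can cut a line twice. We bound the total length of the cuts instead.

Fix an open square $\Omega\supset S$ and a deterministic ideal strategy. Define sets $Y_v$, each a finite union of circular arcs, recursively. Remove from $\Omega$ the closure of $\bigcup_{u\prec v}Y_u$. On each remaining component $O$, the bits on $I_v$ are constant by induction. So $v$ uses a fixed disc $\mathcal D$ there, with some center $y$. Let $Y_v$ be the union of the sets $O\cap\partial\mathcal D$, and let $a_v$ be its length.

The vector field $(x-y)/\max(R,|x-y|)$ has norm at most 1 and divergence in $[0,2/R]$. On $\partial\mathcal D$ it is the outward normal. Apply the divergence theorem on $O\cap\mathcal D$ and on $O\setminus\mathcal D$, and sum over the components $O$. Each side of an earlier arc is used at most once, so

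$$2a_v\le\mathrm{length}(\partial\Omega)+\frac2R\mathrm{area}(\Omega)+2\sum_{u\prec v}a_u .$$

Since $\chi(I_v)=1+\sum_{u\prec v}\chi(I_u)$, induction gives $a_v\le C\chi(I_v)$, with $C$ depending only on $\Omega$ and $R$. The cuts made up to time $T$ therefore have total length at most $C\chi_T$.

A horizontal line through $\Omega$ thus meets $O(\chi_T)$ cuts on average, and the estimate is constant between consecutive cuts. Averaging over the seed and the noise, every strategy satisfies

$$\int_\Omega\mathbb P_x\big(|\hat x_{i,T}-x|\le e^{-\gamma T}\big)\,dx\le C'e^{-\gamma T}\chi_T .$$

For $\gamma>\log\rho$ this is summable in $T$, by Proposition 1. Borel–Cantelli gives $\Gamma\le\log\rho$. (End of proof)

### B. Proof for a Moving Target

**Theorem 3 (tracking limit):** Let $G$ be connected, and let $f$ be as in Section II-C.

(i) If $\Lambda>\log\rho$, the network does not track $f$, whatever the value of $s$.

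(ii) Suppose $\Lambda<\log\rho$ and $|\det Df|\le1$ on $S$. There is $s_0<1$, depending on $G$, $f$ and $S$, such that the network tracks $f$ whenever $s\ge s_0$.

(iii) If $\Lambda<\log\rho-\log(8/s)$, the network tracks $f$. No condition on the determinant is needed.

In cases (ii) and (iii), if $\delta=0$, some strategy makes all estimation errors tend to zero exponentially, almost surely, from any unknown initial position in $S$.

Proof: (i) Suppose (3) holds. Fix $T$ and an interior point $a$ of $S$. Let $\sigma=\|Df^T(a)\|$, and let $W$ be an orthogonal matrix whose first column is a corresponding right singular vector. Take $w_k=0$ and

$$x_0=a+\tfrac\delta2W\xi,\qquad\xi\text{ uniform on }[0,1]^2.$$

For small $\delta$ these trajectories are admissible.

The component of $x_T-f^T(a)$ along the corresponding left singular vector is $\frac\delta2\sigma\xi_1+o(\delta)$. By (3) and Markov's inequality, $\hat x_{1,T}$ yields an estimate $\hat\xi_1\in[0,1]$ with

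$$\mathbb P\big(|\hat\xi_1-\xi_1|\le C'/\sigma\big)\ge\tfrac12,\qquad C'=2(2C)^{1/\beta}+1.\tag{9}$$

For each small $\delta$, fix a seed and a noise realization for which (9) still holds. The resulting deterministic strategy has one disc for each event and each pattern of preceding bits. The number of discs is finite and independent of $\delta$.

Let $\delta\to0$. The maps $\xi\mapsto(f^t(x_0)-f^t(a))/\delta$ converge uniformly to invertible linear maps. The correspondingly rescaled discs have radius $R/\delta\to\infty$. Along a subsequence, each question therefore converges, for almost every $\xi$, to a half-plane question or a constant one. The finitely many values of $\hat\xi_1$ converge along a further subsequence. By the reverse Fatou lemma, the limiting strategy satisfies (9).

For fixed $\xi_2$, its questions are half-line questions about $\xi_1$. By Theorem 1, $\hat\xi_1$ takes at most $\chi_T$ values on that line. Hence the probability in (9) is at most $2\chi_TC'/\sigma$, and $\sigma\le4C'\chi_T$.

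The constant $C'$ does not depend on $a$ or $T$, and interior points are dense in $S$. Proposition 1 now gives $\Lambda\le\log\rho$.

(ii) Choose $\mu\in(0,1)$ and $\gamma>0$ with

$$\gamma<\mu\log\rho,\qquad\Lambda+\gamma<(1-\mu)\log\rho .$$

Take $\varepsilon$ and $L_0$ from Proposition 3, with $s_1=1/2$ and $\gamma'=\gamma/2$. Apply Corollary 1 with $T_2=\lceil\mu L\rceil$ and $T_1=L-T_2-D$.

The determinant condition gives $\sigma_2(Df^L)\le1$ on $S$, while $\sigma_1(Df^L)\le e^{(\Lambda+o(1))L}$. By Proposition 1, (6) holds for a large $L\ge L_0$. Fix this $L$ and put $s_0=\max(1/2,\,1-\varepsilon/(NL))$. Proposition 3 then applies whenever $s\ge s_0$.

(iii) Choose $\gamma>0$ and $\gamma_0$ with $\Lambda+\gamma<\gamma_0<\log(s(1+\lambda)/4)$. The refinements of Proposition 2 satisfy (6) for large $L$, so Proposition 3 applies.

The last assertion is Proposition 3(b). (End of proof)

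Remark (3): For ideal sensors, the error in (ii) is $O(\delta)$ almost surely at all times. While $\Delta\le r$, verification always accepts. In Algorithm 1, a grid point $\theta(\kappa)$ can be asked only by the top event of $\kappa$. If $\eta<1/(2m_l)$, at most one answer per coordinate is therefore ambiguous, and either value gives an error below $1/m_l$. So every block is good and $r$ stays at $r_{\min}$.

## V. EXAMPLES

Table I evaluates (2) for the three topologies considered in [1] and for the complete graph. With ideal sensors, each entry is the critical stretching factor $e^\Lambda$ for area-preserving flows.

**TABLE I. Values of $\rho(G)$**

| Topology | $N=6$ | General $N$ |
|---|---|---|
| Line | 4.18 | below $(5+\sqrt{17})/2\approx4.56$, tending to it |
| Ring | 4.49 | below $(5+\sqrt{17})/2$, tending to it |
| Star | 4.70 | $(3+\sqrt{8N-7})/2$ |
| Complete | 7 | $N+1$ |

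For the complete graph, every entry of the matrix in (2) is 1. For the star, symmetry reduces (2) to $\rho^2-3\rho-2(N-2)=0$. For lines and rings, every row sum is below $1+2\rho/(\rho-1)$, and the average row sum tends to this value. This gives the limiting equation $\rho^2-5\rho+2=0$.

Thus four fully connected robots with ideal sensors track an area-preserving flow with $e^\Lambda=4.8$, while no line or ring of any size does. More generally, $\rho\le2(1+d_{\max})$, where $d_{\max}$ is the maximum degree. Adding robots cannot raise the limit beyond this value unless the degree grows.

On long lines and rings with ideal sensors, the upper bound of Theorem 2 is also asymptotically exact. Two disjoint sub-lines of $\lfloor N/2\rfloor$ robots can run Algorithm 1 simultaneously, one on each coordinate. Proposition 3(b) and Theorem 2 then give $\Gamma\to\log((5+\sqrt{17})/2)$.

## VI. CONCLUSION

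For freely repositioned binary disc sensors on a fixed graph, the number of chains in the causal order of observations determines the limit of distributed filtering. Its growth rate $\log\rho$ is the exact tracking threshold for ideal sensors and area-non-increasing planar dynamics, and LEO attains it. For arbitrary sensor noise, the same quantity gives the tracking threshold and the static convergence exponent within $\log(8/s)$ on every graph.

Some cases remain open. We have not decided the boundary case $\Lambda=\log\rho$. We have not closed the additive gap for a fixed noise level, for dynamics with two expanding directions, or for a static planar target on a general graph. The algorithms need a sharp sensing edge, so they do not cover the Gaussian sensor model of [1].
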